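# The Approximation Threshold of Resource Constrained Scheduling and Bin Packing as a Function of the Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unit tasks with start times that share $s$ resources. Requirements lie in $[0,1]$, every resource bound is at least $b$, and $s$ is part of the input. The makespan is to be minimized. Without start times this is $s$-dimensional bin packing with bins of size $b$. Srivastav and Stangier showed that logarithmic capacities allow constant approximation factors, and set out to relate capacity and approximability. We determine this relationship. For every $\eta>0$ and every $b$ between a large constant and $s^{1-\eta}$, the best factor $\rho$ for which length $\lceil\rho C_{opt}\rceil$ can be guaranteed in polynomial time satisfies
$$b\,(\ln\rho-1+1/\rho)=(1\pm\eta)\ln(s/b).$$
The algorithm is deterministic. The lower bound assumes $NP\ne ZPP$, and only $P\neq NP$ if $b=O(\log s)$. For all fixed $K>C\ge2$ we also find the exact constant $c$ such that scheduling in $K$ time units, given that $C$ suffice, changes from NP-hard to polynomial at $b=c\ln s$. For $s\le b\le s^{O(1)}$ the best factor is $1+s^{1/2\pm\eta}/b$, unless $P=NP$.

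## 1 Introduction

### Problem Definition and Complexity

An instance of resource constrained scheduling consists of

- $n$ independent tasks of unit length, where task $j$ has a start time $r_j\in\mathbb N$, written in unary;
- $s$ resources with bounds $b_1,\dots,b_s$;
- rational requirements $R_i(j)\in[0,1]$.

A limited number of processors counts as one of the $s$ resources, of which every task needs one unit.

**Definition 1.1** *A schedule of length $K$ gives each task $j$ a time $t\in\{1,\dots,K\}$ with $t\ge r_j$, so that the tasks of any one time need at most $b_i$ units of each resource $i$. The minimum length is $C_{opt}$. A fractional schedule of length $C\in\mathbb N$ is a matrix $x\ge0$ with columns $t=1,\dots,C$ such that*
$$\sum_t x_{jt}=1,\qquad x_{jt}=0\ \text{ for } t<r_j,\qquad \sum_jR_i(j)x_{jt}\le b_i .$$

A shortest fractional schedule can be found by linear programming, and its length is at most $C_{opt}$.

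**Definition 1.2** *An instance has capacity $b\in\mathbb N$ if $b_i\ge b$ for all $i$. The bin packing problem $BIN(b,s)$ is the case in which there are no start times and all bounds equal $b$.*

After multiplying the requirements of resource $i$ by $b/b_i$, an instance of capacity $b$ has all bounds equal to $b$. We always assume this normalization. Running times must be polynomial in $s$. When parameters are given as functions of $s$, they are integer valued and computable in time $s^{O(1)}$, and conditions and guarantees refer to all sufficiently large $s$.

For $b=1$ the problem contains graph colouring and is hard to approximate within $s^{1-\eta}$ (see [ChKh04, Sa21]). For very large $b$ a fractional schedule can be rounded with almost no loss. Our subject is the passage from one extreme to the other.

### Previous Work

Srivastav and Stangier [SrSt95] introduced the bin size as a parameter in order to study its effect on approximability. From a fractional schedule of length $C$ they obtain, by derandomized independent rounding, a schedule of length $\lceil(1+\epsilon)C\rceil$ at capacity $3(1+\epsilon)\epsilon^{-2}\log(4Cs)$. This gives length $C+1$ at capacity about $3C(C+1)\log(4Cs)$. They also show that deciding between $C$ and $C+1$ remains NP-complete at such capacities. That result concerns the additive unit. It does not say whether the capacity assumption is needed.

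Azar, Das and Sun [ADS26] recently obtained expected length $(1+6\epsilon)C_{opt}+3$ at capacity $24\epsilon^{-2}\log(s/\epsilon)$, without start times but for arbitrary processing times at most 1.

The known lower bounds concern small capacities or other objectives. For constant $b$, Chekuri and Khanna [ChKh04] proved hardness $s^{1/(b+1)-\eta}$ for packing integer programs, and Azar, Cohen, Kamara and Shepherd [ACKS13] proved a lower bound $s^{1/b-\eta}$ for online bin packing. Guruswami and Lee [GuLe18] showed that hypergraphs with edges of constant size are hard to colour even if they have nearly balanced colourings. Sandeep [Sa21] proved nearly tight hardness for minimizing the overload of a given number of bins.

In discrepancy theory, Spencer's theorem [Sp85] and its algorithmic versions [Ba10, LoMe15] improve on independent rounding. Charikar, Newman and Nikolov [CNN11] proved matching hardness up to constant factors, and Manurangsi and Suksompong [MaSu22] extended it to several colours. There the number of colours is fixed and constraints may be violated, whereas here the bounds are rigid and time may be added. We know of no earlier proof that a $(1+\epsilon)$-approximation needs capacity of order $\epsilon^{-2}\log s$, or that length $C+1$ needs capacity of order $C^2\log s$.

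### The Results

Let $D(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. The answers are expressed by
$$J(\rho)=\ln\rho-1+\frac1\rho\quad(\rho\geq1),\qquad I(C,K)=C\cdot D\Big(\frac1C\,\Big\|\,\frac1K\Big)\quad(K>C\ge2).$$
The function $J$ increases from $0$ to $\infty$. The main result is Theorem 4.2.

*(a) Fix $0<\eta<1$ and let $b_0(\eta)\le b(s)\le s^{1-\eta}$. Define $\rho^+$ and $\rho^-$ by $bJ(\rho^\pm)=(1\pm\eta)\ln(s/b)$. A schedule of length at most $\lceil\rho^+C_{opt}\rceil$ can be found in deterministic polynomial time. Length $\lceil\rho^-C_{opt}\rceil$ cannot be guaranteed unless $NP=ZPP$, even for bin packing with 0–1 requirements. If $b=O(\log s)$, it cannot be guaranteed unless $P=NP$.*

For short schedules $I$ takes the place of $J$ (Corollaries 2.5 and 3.6, Theorem 3.5).

*(b) Fix integers $K>C\ge2$ and let $b=\lceil c\ln s\rceil$. If $c>1/I(C,K)$, every instance with a fractional schedule of length $C$ can be scheduled within length $K$ in polynomial time. If $0<c<1/I(C,K)$, it is NP-hard to distinguish $C_{opt}\le C$ from $C_{opt}>K$.*

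For $K=C+1$ the critical constant lies between $2C^2$ and $2C(C+1)$. For $C=2,3,4$ it is about $8.49$, $19.19$ and $33.87$. Larger capacities are covered by Theorem 5.1.

*(c) For $s^{2/3}\le b\le s^{O(1)}$ the factor $1+O(\sqrt{s\ln s}/b)$ can be achieved, and the factor $1+\min(b,s)^{1/2-\eta}/b$ is NP-hard for every fixed $\eta>0$. As in (a), lengths are rounded up.*

Under these complexity assumptions we obtain the following picture, where $\eta>0$ is an arbitrarily small constant.

| capacity | best factor |
|---|---|
| $b_0(\eta)\le b=o(\log s)$ | $s^{(1\pm\eta)/b}$ |
| $b\sim c\ln s$ | $J^{-1}(1/c)\pm\eta$ |
| $\omega(\log s)\le b\le s^{1-\eta}$ | $1+(1\pm\eta)\sqrt{2\ln(s/b)/b}$ |
| $s^{1-\eta}\le b\le s^{O(1)}$ | $1+s^{1/2\pm O(\eta)}/b$ |

The number $e^{-bI(C,K)}$ is the Chernoff bound for the event that a random assignment to $K$ times overloads one given resource at one given time. So for $b=s^{o(1)}$, the border of tractability lies where a union bound over the resources fails. For $b=s^\beta$ with $0<\beta<1$, our algorithm reduces the excess $\rho-1$ given by the union bound by the factor $\sqrt{1-\beta}$, and this reduction is optimal.

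Section 2 contains the algorithm, and Section 3 the main reduction. Section 4 deduces (a), and Section 5 proves (c). The appendix collects the calculations for $D$, $I$ and $J$.

## 2 Integer Schedules

Throughout the paper we write $I=I(C,K)$ and
$$\alpha=1-C/K .$$
The following facts are proved in the appendix.

**Lemma 2.1** *Let $0<p<q<1$ and $K>C\ge2$.*

1. *$D(q\|p)$ decreases in $p$. If each of $p$, $q$, $1-p$, $1-q$, $q-p$ changes by a factor in $[\kappa^{-1},\kappa]$, then $D(q\|p)$ changes by a factor in $[\kappa^{-4},\kappa^4]$.*
2. *$J(K/C)\le I\le\frac C{C-1}J(K/C)$. If $\alpha\le\frac12$, then $I\le2\alpha^2$.*
3. *$2C^2\le1/I(C,C+1)\le2C(C+1)$.*
4. *$J(1+x)/x^2$ decreases for $x>0$, and tends to $\frac12$ as $x\to0$.*
5. *If $\omega$ and $\omega g$ lie in $(0,\delta]$, where $\delta<1$, then $D(\omega g\|\omega)\le\frac{\omega}{1-\delta}(g\ln g-g+1)$.*

**Theorem 2.2** *(Rounding Theorem) For every $0<\eta<1$ there are constants $c>0$ and $b_0$ with the following property. Suppose we are given an instance of capacity $b\ge b_0$, a fractional schedule of length $C\ge2$, and an integer $K>C$ with*
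$$s\,e^{-(1-\eta)bI}\ \le\ c\,\frac{(\alpha b)^2}{\ln(sb)}.\tag{1}$$
*Then a schedule of length at most $K$ can be computed in deterministic polynomial time.*

We move the fractional schedule in small steps and freeze a constraint when it becomes tight, as Lovett and Meka do [LoMe15]. The steps are chosen from the Hessian of a potential, in the manner of [LRR17, PeVl23]. Bansal [Ba19] showed that frozen constraints are compatible with concentration, up to a constant factor in the exponent. We need to lose only a factor $1-\eta$. For this purpose our potential is the pessimistic estimator of Raghavan [Ra88], with each term raised to a power slightly below one.

The walk leaves some tasks fractional. The next lemma places most of them.

**Lemma 2.3** *Let $\Delta\ge2$, and let $N$ tasks have fractional assignments $x_{jt}$ with loads $\mu_{it}=\sum_jR_i(j)x_{jt}$. In deterministic polynomial time we can assign all but at most $2N\ln(3s\Delta)/\Delta$ of these tasks, each to a time with $x_{jt}>0$, so that the loads are at most $\mu_{it}+\Delta$.*

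**Proof:** Put $\gamma=\ln(3s\Delta)/\Delta$. We may assume $\gamma<\frac12$. Independently for each $j$, choose time $t$ with probability $(1-\gamma)x_{jt}$ and no time with probability $\gamma$. Let $X_{jt}$ be the indicators of these choices, and let
$$Y_{it}=e^{-\gamma\Delta}\prod_j e^{\gamma R_i(j)(X_{jt}-x_{jt})}.$$
For $R\in[0,1]$ we have $(1-\gamma)(e^{\gamma R}-1)\le\gamma R$. Hence each factor of the product has expectation at most 1, and
$$\mathbb E[Y_{it}\mid X_{jt}=1]\le3e^{-\gamma\Delta}=1/(s\Delta).$$

Remove all tasks from every time $t$ at which some load exceeds $\mu_{it}+\Delta$. At such a time some $Y_{it}$ exceeds 1. The number of unassigned tasks is therefore at most
$$Z=\sum_j\Big(1-\sum_tX_{jt}\Big)+\sum_{i,j,t}X_{jt}Y_{it},$$
and $\mathbb EZ\le\gamma N+N/\Delta\le2\gamma N$. The variable $Z$ is a sum of polynomially many products of independent factors, so the method of conditional expectations applies. □

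### The Enlarged Fractional Schedule

Fix a rational $\delta>0$, small in terms of $\eta$. Put $B=8/\delta$, and choose $b_0\ge2B$ and $c<\min(\delta^3/32,\,e^{-B}B^{-2})$.

Theorem 2.2 is trivial if $K\ge C+n$ or $b\ge n$, so we may assume that $K$ and $b$ are polynomially bounded. Moreover, (1) implies
$$\alpha b\ge B.\tag2$$
Otherwise $\alpha\le\frac12$ and $bI\le2\alpha^2b\le B$. The left side of (1) would then be at least $e^{-B}$, and the right side at most $cB^2$.

As in [SrSt95], we thin out the given fractional schedule $\tilde x$ and move the remainder to the new times. In addition, we reserve a fraction $\delta$ of each new time. Put $a_t=1$ for $t\le C$ and $a_t=1-\delta$ for $C<t\le K$. Let $K'=\sum_ta_t=K(1-\delta\alpha)$, and define
$$x^0_{jt}=\begin{cases}(C/K')\,\tilde x_{jt},&t\le C,\\ a_t/K',&t>C,\end{cases}\qquad p_t=\frac{a_t}{K'},\qquad q_t=\frac{a_t(1-\delta\alpha)}{C},\qquad h_t=Cbq_t .$$
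Then $\sum_tx^0_{jt}=1$, and $x^0$ respects the start times.

Call a pair $(i,t)$ a *row*, and call $\sum_jR_i(j)x_{jt}$ its *load*. The existence of $\tilde x$ implies $\sum_jR_i(j)\le Cb$. So under $x^0$ the load of row $(i,t)$ is at most $Cbp_t$. We have
$$q_t-p_t=\frac{a_t\alpha}{C}\cdot\frac{1-2\delta+\delta^2\alpha}{1-\delta\alpha},\qquad\frac1C-\frac1K=\frac\alpha C .$$
Thus $p_t<q_t\le\frac12$, and Lemma 2.1(1) gives
$$C\cdot D(q_t\|p_t)\ge(1-O(\delta))\,I\tag3$$
with an absolute implied constant.

### The Potential

Define $\theta_t$ and $\phi_t$ by
$$e^{\theta_t}=\frac{q_t(1-p_t)}{p_t(1-q_t)},\qquad \phi_t(y)=\ln\big(1+(e^{\theta_t}-1)y\big).$$
Then $1<e^{\theta_t}\le K$. On $[0,1]$ the function $\phi_t$ is concave and satisfies
$$\phi_t(y)\ge\theta_ty,\qquad 0\le\phi_t'\le K,\qquad\phi_t''=-(\phi_t')^2,\qquad\phi_t'''=2(\phi_t')^3 .\tag4$$
With $\lambda=1-\delta$ put
$$\Phi_{it}(x)=\sum_jR_i(j)\phi_t(x_{jt})-\theta_th_t,\qquad\Psi(x)=\sum_{i,t}e^{\lambda\Phi_{it}(x)} .$$

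Apply Jensen's inequality with the weights $R_i(j)$ and the additional weight $Cb-\sum_jR_i(j)$ at the point 0. This gives
$$\Phi_{it}(x^0)\le Cb\,(\phi_t(p_t)-\theta_tq_t)=-Cb\,D(q_t\|p_t).$$
For small $\delta$, (3) and (1) now yield
$$\Psi(x^0)\le sKe^{-(1-\eta)bI}\le\Psi_0:=cK(\alpha b)^2/\ln(sb).$$

A row is *tight* if its load is at least $h_t$. By (4) a tight row has $\Phi_{it}\ge0$. Hence there are at most $\Psi(x)$ tight rows.

Set
$$\xi=\frac1{2nK},\qquad \sigma=\frac1{4n^4K^3},\qquad \kappa=\frac{\Psi_0}n,\qquad G(x)=\Psi(x)-\kappa\sum_{j,t}x_{jt}^2.$$
A task is *alive* if at least two of its entries $x_{jt}$ are at least $\xi$.

**Algorithm** *WALK*

Start at $x=x^0$. While the number $N$ of alive tasks exceeds $2\Psi_0/\delta$, do the following.

(a) For each alive task $j$ select two times $t_j\ne t_j'$ whose entries are at least $\xi$. Regard $u\in\mathbb R^N$ as the direction that adds $u_j$ to $x_{jt_j}$ and subtracts $u_j$ from $x_{jt_j'}$.

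(b) Find a unit vector $u\in\mathbb R^N$ that preserves the loads of all tight rows and along which the second derivative of $\Psi$ at $x$ is at most 0. Choose its sign so that the first derivative of $G$ is at most 0.

(c) Move by $\sigma u$.

**Lemma 2.4** *Step (b) is always possible, and WALK stops after at most $2n/\sigma^2$ rounds. The load of a row $(i,t)$ never exceeds $h_t+1$.*

**Proof:** We show inductively that each round decreases $G$ by at least $\kappa\sigma^2$. Since $G(x^0)\le\Psi_0$ and $\sum x_{jt}^2\le n$, we may assume $\Psi(x)\le2\Psi_0$ at the start of a round.

Let $g_{it}\in\mathbb R^N$ be the gradient of $\Phi_{it}$ with respect to $u$. Its $j$-th entry is $\pm R_i(j)\phi_t'(x_{jt})$ if $t\in\{t_j,t_j'\}$, and 0 otherwise. The Hessian of $\Phi_{it}$ is diagonal. By (4) and $R_i(j)\le1$, its $j$-th entry is at most $-(g_{it})_j^2$. Consequently
$$\nabla^2\Psi\preceq\lambda\,(\lambda Q-\operatorname{diag}Q),\qquad\text{where } Q=\sum_{i,t}e^{\lambda\Phi_{it}}g_{it}g_{it}^\top\succeq0 .$$

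Rescale the coordinates so that the nonzero diagonal entries of $Q$ become 1. Coordinates with a zero diagonal entry do not occur in the form $\lambda Q-\operatorname{diag}Q$. The rescaled matrix has trace at most $N$, so at most $\lambda N$ of its eigenvalues exceed $1/\lambda$. Hence $\nabla^2\Psi$ is negative semidefinite on a subspace of dimension at least $\delta N$. There are at most $2\Psi_0<\delta N$ tight rows, so this subspace contains the required vector $u$.

Since $\sigma\le\xi$, all entries stay in $[0,1]$ during the move. By (4), the first three derivatives of $\Phi_{it}$ along $u$ are bounded in absolute value by $nK$, $nK^2$ and $2nK^3$. Thus $\Psi\le4\Psi_0$ during the move, and $|G'''|\le24(nK)^3\Psi_0$. At the starting point, $G'\le0$ and $G''\le-4\kappa$. By Taylor's formula, $G$ changes by at most
$$-2\kappa\sigma^2+4(nK)^3\Psi_0\sigma^3=-\kappa\sigma^2 .$$
As $G\ge-\Psi_0$, the bound on the number of rounds follows.

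Finally, all loads start below $h_t$, a round changes a load by at most $n\sigma<1$, and tight loads do not change. □

It suffices to carry out the real arithmetic with polynomially many bits. In step (b) one computes an approximate least eigenvector of the Hessian restricted to the rational subspace defined by the tight rows. Exponentially small errors still leave a decrease of $\kappa\sigma^2/2$ per round.

**Proof of Theorem 2.2:** Run WALK. Zero entries stay zero, so start times are respected. A task that is not alive has an entry of at least $1-K\xi$, and we schedule it at that time. This raises each load by at most $nK\xi=\frac12$.

Apply Lemma 2.3 to the alive tasks with $\Delta=\delta\alpha b/4$, which is at least 2 by (2). Now the load of row $(i,t)$ is at most $h_t+2\Delta\le a_tb$. The number of tasks without a time is at most
$$2\cdot\frac{2\Psi_0}\delta\cdot\frac{\ln(sb)}\Delta=\frac{16c}{\delta^2}(K-C)b\le(K-C)\lfloor\delta b\rfloor .$$
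Put at most $\lfloor\delta b\rfloor$ of them at each of the times $C+1,\dots,K$. They fit into the reserved capacity, and their start times are at most $C$. □

**Corollary 2.5** *For every $0<\eta<1$ there is $b_0$ such that the following holds. If $K>C\ge2$ are integers, $b_0\le b\le s^{1-\eta}$ and $bI\ge(1+\eta)\ln(s/b)$, then a fractional schedule of length $C$ can be turned into a schedule of length at most $K$ in deterministic polynomial time.*

**Proof:** Use Theorem 2.2 with $\eta/4$. The left side of (1) is at most
$$s(s/b)^{-1-\eta/2}\le b\,s^{-\eta^2/2}.$$
For large $b_0$ we have $\alpha^2b\ge1$, because either $\alpha>\frac12$ or $2\alpha^2b\ge bI\ge\eta\ln s$. So the right side is at least $cb/(2\ln s)$. Since $s\ge b_0$, condition (1) holds when $b_0$ is large. □

## 3 Non-Approximability

In this section there are no start times, and all requirements are 0 or 1. We identify a resource with the set of tasks that need it. A set $F$ of tasks is *feasible* if $|F\cap S|\le b$ for every resource $S$. The *density* of $F$ in a set $U$ is $|F\cap U|/|U|$.

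A Label Cover instance consists of a simple biregular bipartite graph with sides $V$ and $W$, two alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{vw}:\Sigma\to\Gamma$ for every edge. A labelling of $V$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies the edge $vw$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 3.1** *([ALMSS98, Raz98]; see [Fe98] for the regular form) For every $\zeta>0$ there is a polynomial-time reduction from 3-SAT to Label Cover in which the alphabets and degrees depend only on $\zeta$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\zeta$ of the edges.*

The following reduction is the counterpart of Theorem 2.2. Its point is the bound on the number of resources.

**Theorem 3.2** *For all $0<\eta<1$ and $A\ge2$ there are constants $b_0,c_0$ and a randomized algorithm with the following properties. Its input is a 3-SAT formula of size $\nu\ge2$, integers $b\ge b_0$ and $C\ge2$, and a rational $K$ with $C<K\le AC$. In time polynomial in $\nu$, $b$, $C$ and $e^{bI}$ it outputs a 0–1 instance with all bounds equal to $b$ and at most*
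$$\nu^{c_0}\,b\,\ln(eC)\,e^{(1+\eta)bI}$$
*resources, such that:*

1. *If the formula is satisfiable, then always $C_{opt}\le C$.*
2. *Otherwise, with probability at least $\frac12$, every feasible set contains less than a fraction $1/K$ of the tasks. In that event $C_{opt}>K$.*

*The algorithm can be made deterministic at the cost of a factor $2^{O(bC)}$ in its running time.*

The labels will be encoded by partitions of the tasks, as in the long code [BGS98] and in Feige's partition systems [Fe98]. The resources will be random sets, trimmed so that consistent labels cannot overload them. We then show that trimming hardly affects the large deviations of a set that does not correspond to consistent labels.

### Parameters and Tasks

Fix a rational $\delta\le1/(100A)$, small in terms of $\eta$ and $A$. Apply Theorem 3.1 with $\zeta=\delta^4/5$, and let $d$ be the degree of the vertices of $W$. Put $b_1=(6|\Sigma|^d/\delta^2)^2$ and $b_0=4b_1$. We may assume
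$$\alpha^2b\ge b_1.\tag5$$
If this fails, increase $K$ until $\alpha=1/\lfloor\sqrt{b/b_1}\rfloor$. Then (5) holds, $K\le2C$, and $bI\le8b_1$ by Lemma 2.1(2). Assertion 2 becomes stronger, and the constant $e^{(1+\eta)bI}$ is absorbed by $\nu^{c_0}$.

Let $L=\min(C,\lceil2/\delta^2\rceil)$ and $M=b\lceil4A/\delta\rceil$. For each $v\in V$ we create the set of tasks
$$\Omega_v=\{v\}\times\mathbb Z_C\times\{0,\dots,L-1\}^\Sigma\times\{1,\dots,M\}.$$
For $a\in\Sigma$ and $t\in\mathbb Z_C$ let
$$E_{v,a,t}=\{(v,z,y,m)\in\Omega_v:\ z+y_a\equiv t \pmod C\}.$$
For each $a$, these sets divide $\Omega_v$ into $C$ equal parts. Since $L\le C$, parts belonging to different labels intersect in a set of density at most $1/(CL)$ in $\Omega_v$.

A *line* consists of $C$ tasks that differ only in $z$. A line of $\Omega_v$ meets every $E_{v,a,t}$ exactly once. Divide the lines of $\Omega_v$ into groups of $b$, and make the union of each group a resource. These $O(|V|)$ *line resources* force every feasible set to have density at most $1/C$ in every $\Omega_v$.

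For $w\in W$ let $U_w=\bigcup_{v\sim w}\Omega_v$. An *honest set* at $w$ is a set
$$H=\bigcup_{v\sim w}E_{v,a_v,t},$$
where $t\in\mathbb Z_C$ and the labels $a_v$ all have the same image $\pi_{vw}(a_v)$. It has density $1/C$ in $U_w$. Every task lies in at most $|\Sigma|^d$ honest sets at $w$.

Put
$$p_0=\frac{1-(1+\delta)\alpha}C\ \ge\ \frac1{2AC}.$$
Call $F\subseteq U_w$ *spread* if its density $p$ in $U_w$ lies in $[p_0,1/C]$ and its density in every honest set at $w$ is at most $p+2\delta$.

**Lemma 3.3** *Suppose that the formula is not satisfiable. If $F$ respects the line resources and contains at least a fraction $1/K$ of all tasks, then $F\cap U_w$ is spread for some $w$.*

**Proof:** Let $p_v\le1/C$ be the density of $F$ in $\Omega_v$. Say that a label $a$ is *listed* at $v$ if, for some $t$, the density of $F$ in $E_{v,a,t}$ exceeds $p_v+\delta$.

Suppose that $\ell$ labels are listed at $v$. For each of them choose such a $t$, and put $f_a=\mathbf 1_{E_{v,a,t}}-1/C$. With respect to the uniform probability measure on $\Omega_v$,
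$$\langle\mathbf 1_F,f_a\rangle>\frac\delta C,\qquad\|f_a\|^2\le\frac1C,\qquad\langle f_a,f_{a'}\rangle\le\frac1C\Big(\frac1L-\frac1C\Big)\le\frac{\delta^2}{2C}\quad(a\ne a').$$
The Cauchy–Schwarz inequality for $\mathbf 1_F$ and $\sum_af_a$ gives $\ell^2\delta^2\le\ell+\ell^2\delta^2/2$. Hence $\ell\le2/\delta^2$.

Say that $w$ *agrees* if there is one label in $\Gamma$ that is the image of a listed label for more than $\delta d$ neighbours of $w$. Give each agreeing $w$ such a label, and give each $v$ a random label from its list, if the list is nonempty. At an agreeing vertex the expected fraction of satisfied edges is at least $\delta^3/2$. So the fraction of agreeing vertices is at most $2\zeta/\delta^3=2\delta/5$.

Let $p_w$ be the density of $F$ in $U_w$. The numbers $1/C-p_w$ are nonnegative, and by biregularity their average is at most $\alpha/C$. By Markov's inequality, at least a fraction $\delta/(1+\delta)>2\delta/5$ of the vertices $w$ have $p_w\ge p_0$. One of these does not agree.

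Consider an honest set at this vertex. At most $\delta d$ of its labels $a_v$ are listed. In each of its other parts $E_{v,a_v,t}$, the density of $F$ is at most $p_v+\delta$. So the density of $F$ in the honest set is at most $p_w+2\delta$. □

### Random Resources

Call $S\subseteq U_w$ *admissible* if $|S\cap H|\le b$ for all honest sets $H$ at $w$. Put
$$\mu=\frac b{1+16A\delta\alpha},\qquad\omega=\frac{C\mu}{|U_w|}\le\frac bM\le\frac\delta{4A}.$$

**Algorithm** *RANDOM-RESOURCE*

(a) Put each task of $U_w$ into a set $S_0$ independently with probability $\omega$.

(b) For each honest set $H$ with $|S_0\cap H|>b$, mark a uniformly random subset of $S_0\cap H$ of size $|S_0\cap H|-b$.

(c) Return the set $S$ of unmarked tasks of $S_0$.

The output is always admissible.

**Lemma 3.4** *If $F\subseteq U_w$ is spread, then $\mathbb P[\,|S\cap F|>b\,]\ge\frac14e^{-(1+\eta)bI}$.*

**Proof:** We use a change of measure, as in the lower bound of Cramér's theorem. Let $p$ be the density of $F$ in $U_w$, and put
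$$q=\frac{(1+16A\delta\alpha)(1+\delta\alpha)}C,\qquad\tau=\frac{q-p}{p(1-p)},\qquad g=1+\tau(\mathbf 1_F-p).$$
We have $p<q\le0.6$ and $q-p\le q-p_0\le2\alpha/C$. Hence $0<\tau\le8A\alpha$. The function $g$ equals $q/p\le4A$ on $F$ and $(1-q)/(1-p)$ elsewhere. In particular $0<\omega g\le\delta$.

Let $\mathbb Q$ be the law of the experiment in which step (a) selects task $j$ with probability $\omega g(j)$, while steps (b) and (c) are unchanged.

*Claim 1: The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is at most $(1+O(A\delta))\,bI$.*

Only step (a) contributes. On $U_w$, the average of $g$ is 1 and the average of $g\ln g$ is $D(q\|p)$. By parts 5 and 1 of Lemma 2.1,
$$\sum_{j\in U_w}D(\omega g(j)\|\omega)\le\frac{C\mu}{1-\delta}D(q\|p)\le\frac{Cb}{1-\delta}D(q\|p_0).$$
The numbers $p_0$, $q$, $1-p_0$, $1-q$ and $q-p_0$ are within factors $1+O(A\delta)$ of $1/K$, $1/C$, $1-1/K$, $1-1/C$ and $\alpha/C$, respectively. The claim follows from Lemma 2.1(1).

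*Claim 2: $\mathbb Q[\,|S\cap F|>b\,]\ge1-\delta$.*

All expectations in this part refer to $\mathbb Q$. Every honest set $H$ has $\omega|H|=\mu$. Since $F$ is spread,
$$\mathbb E|S_0\cap H|\le\mu(1+2\delta\tau)\le b.$$
Fix $j\in H$, condition on $j\in S_0$, and let $Z=|S_0\cap H|-1$. This is a sum of independent 0–1 variables with mean and variance at most $b$. So $j$ is marked on account of $H$ with conditional probability
$$\mathbb E\,\frac{(Z+1-b)_+}{Z+1}\le\frac{1+\mathbb E|Z-\mathbb EZ|}b\le\frac2{\sqrt b}.$$

Let $X=|S_0\cap F|$, and let $Y$ be the number of marked tasks in $F$. Then
$$\mathbb EX=C\mu q=b(1+\delta\alpha),\qquad \operatorname{Var}X\le2b,\qquad \mathbb EY\le2b\cdot|\Sigma|^d\cdot\frac2{\sqrt b}.$$
If $X-Y\le b$, then $|X-\mathbb EX|+Y\ge\delta\alpha b$. By Markov's inequality and (5), this has probability at most $6|\Sigma|^d/(\delta\alpha\sqrt b)\le\delta$. The claim is proved.

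Let $\mathcal E$ be the event $|S\cap F|>b$. Relative entropy does not increase when we pass to the indicator of $\mathcal E$. The two claims therefore give
$$(1+O(A\delta))\,bI\ \ge\ D\big(\mathbb Q[\mathcal E]\,\big\|\,\mathbb P[\mathcal E]\big)\ \ge\ (1-\delta)\ln\frac1{\mathbb P[\mathcal E]}-\ln2 .$$
For small $\delta$ this is the assertion. □

**Proof of Theorem 3.2:** A spread set has at most $|U_w|/C=O(b)$ elements. So there are at most $\mathcal N=(eC)^{|U_w|/C}$ spread sets at $w$, and $\ln\mathcal N=O(b\ln(eC))$. Take the line resources and, for each $w$,
$$\big\lceil4e^{(1+\eta)bI}\ln(2|W|\mathcal N)\big\rceil\tag6$$
independent outputs of RANDOM-RESOURCE. The number of resources and the running time are as claimed.

Suppose that the labels $(a_v)_{v\in V}$ belong to a labelling that satisfies all edges. Use the $C$ sets $\bigcup_vE_{v,a_v,t}$ as bins. Each bin meets a line resource in exactly $b$ tasks. It meets $U_w$ in an honest set, so it also respects all admissible resources. This proves assertion 1.

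By Lemma 3.4 and a union bound, with probability at least $\frac12$ every spread set at every $w$ overloads some resource. Assertion 2 then follows from Lemma 3.3.

For the deterministic version, list all spread sets and all admissible sets among the $2^{O(bC)}$ subsets of $U_w$. By Lemma 3.4, for any family of spread sets there is an admissible set that is overloaded by at least a fraction $\frac14e^{-(1+\eta)bI}$ of the family. Choosing resources greedily therefore deals with all spread sets within the number of steps given in (6). □

**Theorem 3.5** *For all $0<\eta<1$ and $A\ge2$ there is $b_0$ such that the following holds. Let $b,C,K$ be functions of $s$ with $b_0\le b\le s^{1-\eta}$, $2\le C\le s$, $C<K\le AC$ and*
$$bI(C,K)\le(1-\eta)\ln(s/b).$$
*Unless $NP=ZPP$, no polynomial-time algorithm distinguishes $C_{opt}\le C$ from $C_{opt}>K$ for 0–1 instances of $BIN(b,s)$. If $C$ is bounded, this distinction is NP-hard.*

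**Proof:** Given a formula of size $\nu$, put $s=\nu^T$ for a large constant $T$, and apply Theorem 3.2. This takes polynomial time. The number of resources is at most
$$\nu^{c_0}\,b\ln(es)\,(s/b)^{1-\eta^2}\le\nu^{c_0}\ln(es)\,s^{1-\eta^3}\le s.$$
Add unused resources to obtain exactly $s$. The reduction never errs on satisfiable formulas. So a distinguishing algorithm gives $NP\subseteq coRP$, and hence $NP=ZPP$.

If $C$ is bounded, then $I\ge I(C,C+1)=\Omega(1)$, so $b=O(\log s)$. The deterministic version of the reduction then runs in polynomial time. □

Corollary 2.5 and Theorem 3.5 together determine the capacity needed for a prescribed number of additional time units.

**Corollary 3.6** *Consider instances with $C_{opt}\le C$.*

1. *Let $K>C\ge2$ be fixed integers and $b=\lceil c\ln s\rceil$. Finding a schedule of length at most $K$ takes polynomial time if $c>1/I(C,K)$, and is NP-hard if $0<c<1/I(C,K)$.*
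2. *Let $C=C(s)\to\infty$ with $C\le s^{1/2-\Omega(1)}$, and let $b=\lceil c\,C^2\ln(s/C^2)\rceil$. Finding a schedule of length at most $C+1$ takes polynomial time if $c>2$. If $0<c<2$, it cannot be done in polynomial time unless $NP=ZPP$.*

**Proof:** In both cases $b\to\infty$ and $b\le s^{1-\Omega(1)}$. The quotient $bI/\ln(s/b)$ tends to $cI(C,K)$ in the first case. By Lemma 2.1(3) it tends to $c/2$ in the second. □

## 4 Multidimensional Bin Packing

Theorem 3.2 handles bounded factors $K/C$. For $b=o(\log s)$ we need factors that grow with $s$. We obtain them from Theorem 3.2 with the derandomized product of Alon, Feige, Wigderson and Zuckerman [AFWZ95].

We use two standard facts (see [AFWZ95, HLW06]). First, for every $\lambda>0$ one can construct in polynomial time, on any given vertex set, a regular multigraph of degree $O_\lambda(1)$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Second, if $B_1,\dots,B_r$ are vertex sets of density at most $\beta$ in this graph, then at most a fraction $\beta(\beta+\lambda)^{r-1}$ of the walks with $r$ vertices lie in $B_1\times\dots\times B_r$.

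**Lemma 4.1** *For every $0<\eta<1$ there are constants $A,b_0,c_0$ and a deterministic algorithm with the following properties. Its input is a 3-SAT formula of size $\nu\ge2$ and integers $b\ge b_0$ and $\rho\ge A$. In time polynomial in $\nu$ and $\rho^b$ it outputs an integer $C$ and a 0–1 instance with all bounds $b$ and at most $\nu^{c_0}\rho^{(1+\eta)b}$ resources. If the formula is satisfiable, then $C_{opt}\le C$. Otherwise $C_{opt}>\rho C$.*

**Proof:** Fix an integer $k\ge2$ with $k/(k-1)\le1+\eta/2$. Apply the deterministic version of Theorem 3.2 with the lengths $2$ and $2^{k+1}$ and a constant capacity $b'$. Call the result the *base instance*. On its tasks build a graph as above with $\lambda=2^{-k-1}$. Put
$$r=\Big\lceil\frac{\log_2\rho}{k-1}\Big\rceil,\qquad C=2^r,\qquad K=2^{kr}.$$
Then $\rho C\le K\le2^k\rho^{1+\eta/2}$.

The new tasks are $K(b+1)$ copies of each walk with $r$ vertices. A *conflict* is a set of $b'+1$ new tasks whose walks, at some common position, visit $b'+1$ distinct tasks of one base resource. Take $b_0>b'$. The new resources are all sets of exactly $b+1$ tasks that consist of a conflict and of $b-b'$ further tasks that are copies of a single walk.

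Suppose that the formula is satisfiable, so that the base instance fits into two bins. Classify the new tasks by the sequence of base bins that their walks visit. None of these $C$ classes contains a conflict, so all of them are feasible.

Now suppose that the formula is not satisfiable, and let $F$ contain at least a fraction $1/K$ of the new tasks. Then at least a fraction $1/K$ of the walks have a copy in $F$. If $F$ had no conflict, these walks would visit, at each position, a feasible set of the base instance. Such a set has density below $2^{-k-1}$. The fraction of these walks would then be at most $2^{-k-1}2^{-k(r-1)}<1/K$.

So $F$ contains a conflict. By averaging, it also contains $b+1$ copies of some walk. Hence $F$ contains a whole resource and is not feasible. This proves $C_{opt}>K$.

There are at most $(\nu\rho)^{O(1)}b$ new tasks. The number of resources is therefore at most
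$$(\nu\rho b)^{O(1)}\binom{K(b+1)}{b-b'}\le(\nu\rho b)^{O(1)}\big(e\,2^k\rho^{1+\eta/2}\big)^{b+1},$$
where the implied constants depend only on $\eta$. For large $A$ and $b_0$ this is at most $\nu^{c_0}\rho^{(1+\eta)b}$. □

We can now prove the main result.

**Theorem 4.2** *For every $0<\eta<1$ there is $b_0$ such that the following holds. Let $b$ be a function of $s$ with $b_0\le b\le s^{1-\eta}$, and define $\rho^+,\rho^->1$ by*
$$bJ(\rho^\pm)=(1\pm\eta)\ln(s/b).$$

1. *For instances of capacity $b$ with $s$ resources and start times, a schedule of length at most $\lceil\rho^+C_{opt}\rceil$ can be found in deterministic polynomial time.*
2. *If a polynomial-time algorithm packs all 0–1 instances of $BIN(b,s)$ into at most $\lceil\rho^-C_{opt}\rceil$ bins, then $NP=ZPP$. If in addition $b=O(\log s)$, then $P=NP$.*

**Proof:** The estimates leave room to replace $\rho^\pm$ by close rational approximations, so we ignore this point.

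For part 1, compute a shortest fractional schedule, of length $C\le C_{opt}$. If $C=1$, it is integral. Otherwise put $K=\lceil\rho^+C\rceil$. By Lemma 2.1(2) we have $I\ge J(\rho^+)$, so Corollary 2.5 applies.

For part 2, write $\rho=\rho^-$ and $\eta'=\eta/8$. Let $A$ be at least the constant of Lemma 4.1 for $\eta'$, and so large that $\ln\lceil x\rceil\le(1+\eta')J(x)$ for all $x\ge A$. Given a formula of size $\nu$, put $s=\nu^T$ for a large constant $T$.

If $\rho\ge A$, apply Lemma 4.1 with $\eta'$ and $\lceil\rho\rceil$.

If $\rho<A$, fix a small $\delta>0$ and put
$$C=\Big\lceil\frac\rho{\delta(\rho-1)}\Big\rceil,\qquad K=\lceil\rho C\rceil.$$
Then $C\ge1/\delta$ and $K/C-1\le(1+\delta)(\rho-1)$. Parts 2 and 4 of Lemma 2.1 give
$$I\le\frac{(1+\delta)^2}{1-\delta}J(\rho)\le(1+\eta')J(\rho).$$
Also $b(\rho-1)^2\ge bJ(\rho)\ge1$, so $C=O(\sqrt b)$. Apply Theorem 3.2 with $\eta'$ and $A+1$.

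In both cases the reduction runs in polynomial time and separates $C_{opt}\le C$ from $C_{opt}>\lceil\rho C\rceil$. Since $(1+\eta')^2(1-\eta)\le1-\eta/2$, the number of resources is at most
$$\nu^{c_0}\,b\ln(es)\,(s/b)^{1-\eta/2}\le\nu^{c_0}\ln(es)\,s^{1-\eta^2/2}\le s .$$
We conclude as in Theorem 3.5. Randomness is used only in the second case. If $b=O(\log s)$, then $\rho-1=\Omega(1)$ and $C=O(1)$ in that case, so the deterministic version applies. □

**Corollary 4.3** *Fix $\rho>1$ and let $b=\lceil c\ln s\rceil$. Length $\lceil\rho C_{opt}\rceil$ can be achieved in polynomial time if $c>1/J(\rho)$, and is NP-hard to achieve if $0<c<1/J(\rho)$.* □

For $\rho=2$ the critical capacity is $\ln s/(\ln2-\frac12)\approx5.18\ln s$. For $\rho=1+\epsilon$ it is $(2+o(1))\epsilon^{-2}\ln s$ as $\epsilon\to0$.

## 5 Very Large Bins

When $b$ reaches $s$, the expression $\ln(s/b)$ no longer describes the problem. The Rounding Theorem still applies. For the lower bound we amplify a small gap with a Hadamard matrix, an idea used for discrepancy in [CNN11], and add a parity argument that allows many copies of each task.

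**Theorem 5.1** *Fix $0<\eta<\frac12$, and let $b$ be a function of $s$ with $s^{2/3}\le b\le s^{O(1)}$.*

1. *For instances of capacity $b$ with $s$ resources and start times, a schedule of length at most $\lceil(1+O(\sqrt{s\ln s}/b))\,C_{opt}\rceil$ can be found in deterministic polynomial time.*
2. *It is NP-hard to pack the instances of $BIN(b,s)$ into at most $\lceil(1+\gamma)C_{opt}\rceil$ bins, where $\gamma=\min(b,s)^{1/2-\eta}/b$.*

**Proof:** Condition (1) holds whenever $\alpha b\ge\sqrt{s\ln(sb)/c}$. Since $\sqrt{s\ln s}=o(b)$, part 1 follows from Theorem 2.2.

For part 2 we reduce from 2-colouring of 3-uniform hypergraphs, which is NP-complete [Lo73]. Let $V$ be the vertex set. Let $\mathcal H$ consist of the hyperedges and all singletons, and put $\nu=|\mathcal H|$. Put $s=\nu^T$ for a large constant $T$, and let $N=4^k$ be the largest power of 4 that is at most $\min(b,s)/(2\nu)$.

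Let $H$ be the $k$-th tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Put $u=(1,1,-1,-1)\otimes\mathbf 1\in\{\pm1\}^N$ and $P=H\operatorname{diag}(u)$. Then $P$ has entries $\pm1$, and
$$P^\top P=N\cdot\mathrm{Id},\qquad Pu=\sqrt N\,\mathbf 1,\qquad P\mathbf 1=-\sqrt N\,u,\qquad\mathbf 1^\top u=0 .$$

Let $M$ be the least odd integer with $MN\ge8b$, so that $MN\le10b$. Let $C=2b$. For each type $(v,l)\in V\times\{1,\dots,N\}$ create $MC/2$ tasks.

For each $e\in\mathcal H$, each $i\le N$ and each sign create one resource. A task of type $(v,l)$ needs $(1\pm P_{il})/2$ units of it if $v\in e$, and nothing otherwise. Its bound is
$$\frac{\sqrt N}4+\frac{|e|M}4\big(N\pm(P\mathbf 1)_i\big)\ \ge\ \frac{MN}8\ \ge\ b .$$
There are $2\nu N\le s$ resources. After scaling and padding we have an instance of $BIN(b,s)$.

Consider a bin with $y_{vl}$ tasks of type $(v,l)$. For $e\in\mathcal H$ define $z_e\in\mathbb Z^N$ by $(z_e)_l=\sum_{v\in e}(2y_{vl}-M)$. All these entries are odd. By the choice of the bounds, the bin is feasible if and only if
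$$\mathbf 1^\top z_e+\|Pz_e\|_\infty\le\sqrt N\qquad\text{for all } e\in\mathcal H.\tag7$$

Suppose that $\chi\in\{\pm1\}^V$ is a proper colouring. The two bins $y_{vl}=(M\pm\chi_vu_l)/2$ have $z_e\in\{u,-u\}$ for all $e$, so they are feasible. Taking $C/2$ bins of each kind shows $C_{opt}\le C$.

Suppose that there is no proper colouring, and consider a feasible bin. We have $\|Pz_e\|_\infty\ge\|z_e\|_2\ge\sqrt N$. So (7) gives $\mathbf 1^\top z_e\le0$ for all $e$, and in particular for the singletons.

For each $l$ there is an $e$ with $|(z_e)_l|\ge3$, since otherwise the numbers $2y_{vl}-M$ would form a proper colouring. Summing over $l$ and averaging over $e$, we find an $e$ with
$$\|z_e\|_2^2\ge N(1+8/\nu)\ge N(1+2/\nu)^2.$$
For this $e$, (7) gives $\mathbf 1^\top z_e\le-2\sqrt N/\nu$. Hence the bin holds at most $|V|MN/2-\sqrt N/\nu$ of the $C|V|MN/2$ tasks. For large $T$ it follows that
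$$C_{opt}\ge C\Big(1+\frac{\sqrt N}{5\nu^2b}\Big)\ge(1+2\gamma)C>\lceil(1+\gamma)C\rceil ,$$
where the last step uses $\gamma C\ge2$. □

## Conclusion

- When the number of resources is part of the input and $NP\ne ZPP$, the relation $bJ(\rho)=(1\pm\eta)\ln(s/b)$ describes the best approximation factor for all capacities from a large constant up to $s^{1-\eta}$. Start times and fractional requirements do not move this threshold.
- For fixed $C$ and growing $s$, the capacity of order $C^2\log s$ that Srivastav and Stangier assumed for a schedule of length $C+1$ is necessary unless $P=NP$. The exact constant is $1/I(C,C+1)$.
- Two questions remain. Our sharp lower bound for superlogarithmic $b$ uses a randomized reduction, and we do not know a deterministic one. For $b\ge s^{1-o(1)}$ we have determined only the exponent of $\rho-1$.

## References

[ACKS13] Y. Azar, I. R. Cohen, S. Kamara, B. Shepherd; *Tight bounds for online vector bin packing.* STOC 2013.

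[ADS26] Y. Azar, R. Das, H. Sun; *Multidimensional resource scheduling with small demands.* arXiv:2609.39349 (2026).

[AFWZ95] N. Alon, U. Feige, A. Wigderson, D. Zuckerman; *Derandomized graph products.* Computational Complexity 5 (1995).

[ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy; *Proof verification and the hardness of approximation problems.* JACM 45 (1998).

[Ba10] N. Bansal; *Constructive algorithms for discrepancy minimization.* FOCS 2010.

[Ba19] N. Bansal; *On a generalization of iterated and randomized rounding.* STOC 2019.

[BGS98] M. Bellare, O. Goldreich, M. Sudan; *Free bits, PCPs, and nonapproximability: towards tight results.* SIAM J. Comput. 27 (1998).

[ChKh04] C. Chekuri, S. Khanna; *On multidimensional packing problems.* SIAM J. Comput. 33 (2004).

[CNN11] M. Charikar, A. Newman, A. Nikolov; *Tight hardness results for minimizing discrepancy.* SODA 2011.

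[Fe98] U. Feige; *A threshold of ln n for approximating set cover.* JACM 45 (1998).

[GuLe18] V. Guruswami, E. Lee; *Strong inapproximability results on balanced rainbow-colorable hypergraphs.* Combinatorica 38 (2018).

[HLW06] S. Hoory, N. Linial, A. Wigderson; *Expander graphs and their applications.* Bull. AMS 43 (2006).

[Lo73] L. Lovász; *Coverings and colorings of hypergraphs.* Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing (1973).

[LoMe15] S. Lovett, R. Meka; *Constructive discrepancy minimization by walking on the edges.* SIAM J. Comput. 44 (2015).

[LRR17] A. Levy, H. Ramadas, T. Rothvoss; *Deterministic discrepancy minimization via the multiplicative weight update method.* IPCO 2017.

[MaSu22] P. Manurangsi, W. Suksompong; *Almost envy-freeness for groups: improved bounds via discrepancy theory.* Theoret. Comput. Sci. 930 (2022).

[PeVl23] L. Pesenti, A. Vladu; *Discrepancy minimization via regularization.* SODA 2023.

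[Ra88] P. Raghavan; *Probabilistic construction of deterministic algorithms: approximating packing integer programs.* J. Comput. Syst. Sci. 37 (1988).

[Raz98] R. Raz; *A parallel repetition theorem.* SIAM J. Comput. 27 (1998).

[Sa21] S. Sandeep; *Almost optimal inapproximability of multidimensional packing problems.* FOCS 2021.

[Sp85] J. Spencer; *Six standard deviations suffice.* Trans. AMS 289 (1985).

[SrSt95] A. Srivastav, P. Stangier; *Tight approximations for resource constrained scheduling and bin packing.* Report 95.212, Universität zu Köln (1995); Discrete Appl. Math. 79 (1997), 223–245.

## 6 Appendix: The Rate Functions

**Proof of Lemma 2.1:** We have $D(q\|q)=0$ and $\partial_pD(q\|p)=(p-q)/(p(1-p))$. With $u_\tau=(1-\tau)p+\tau q$, this gives, for all $p,q\in(0,1)$,
$$D(q\|p)=\int_p^q\frac{q-u}{u(1-u)}\,du=(q-p)^2\int_0^1\frac{1-\tau}{u_\tau(1-u_\tau)}\,d\tau .\tag8$$
Without the factor $1/(1-u)$, the integral is
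$$\int_p^q\frac{q-u}u\,du=q\ln\frac qp-q+p.\tag9$$

1. Monotonicity follows from the sign of $\partial_pD$. Under the stated changes, $u_\tau$ and $1-u_\tau$ change by factors in $[\kappa^{-1},\kappa]$. Now use (8).

2. Take $q=1/C$ and $p=1/K$. Then (9) equals $J(K/C)/C$, and $1\le1/(1-u)\le C/(C-1)$ on $[p,q]$. For $\alpha\le\frac12$ we also have $J(K/C)=-\ln(1-\alpha)-\alpha\le\alpha^2$.

3. Here $q-p=1/(C(C+1))$. By (8), $1/I=2C(C+1)^2u(1-u)$ for some $u\in[\frac1{C+1},\frac1C]$. This value lies between $2C^2$ and $2(C+1)(C^2-1)/C\le2C(C+1)$.

4. From $J'(1+x)=x/(1+x)^2$ we get $J(1+x)/x^2=\int_0^1\tau(1+\tau x)^{-2}d\tau$.

5. Take $p=\omega$ and $q=\omega g$ in (8) and (9), and use $1/(1-u)\le1/(1-\delta)$. □
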